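# What Do the Weights Buy? Sharp Laws for Bilevel Reweighting of Random Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel coreset both selects points and optimizes their weights. We ask how much the weights achieve on their own, when the $m$ points are drawn at random. For Gaussian least squares in dimension $d$, classical results give the excess loss of equal weights, about $d/(m-d)$, and show that optimal weights remove it above $m\approx 2d$. In between, the problem is nonconvex. We show that its optimal value has order $(2-\alpha)^3(\alpha-1)^{-1/3}$, where $\alpha=m/d$. Thus reweighting reduces the double descent peak to its *cube root*. We determine the exact constants at both ends of the range and attain them in polynomial time.

## 1 Introduction

Borsos, Mutný and Krause [1] summarize a dataset by a weighted subset, chosen so that the model trained on it has small loss on all of the data. Their algorithm alternates between adding a point and reoptimizing the weights. One of their baselines keeps only the second step: it samples the points uniformly and then tunes the weights by bilevel optimization.

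How good can this baseline be? For least squares, the weights can reproduce the full-data model when the sampled gradients surround the origin. On Gaussian data this takes about $2d$ points, by Wendel's theorem [15]. With fewer points, the reachable models form a nonconvex union of polytopes, in general exponentially many. To our knowledge, the loss of the best reachable model has not been determined, even up to its order.

**Contributions.** We solve this problem for Gaussian least squares in the large data limit. The optimal relative excess loss $\mathcal E_m$ satisfies

$$
\mathcal E_{d+k}\sim\Big(\frac{3\pi}{16}\Big)^{2/3}\Big(\frac dk\Big)^{1/3}\quad(1\ll k\ll d),
\qquad
\mathcal E_{2d-\ell}\sim\frac{\pi^2}{384}\Big(\frac \ell d\Big)^{3}\quad(\sqrt d\ll \ell\ll d).
$$

Equal weights give about $d/k$ and $1$, respectively. We also find the limit law for bounded $k$: with a single spare point, reweighting reduces the excess from order $d$ to order $d^{1/3}$. The lower bounds hold for all weights, and the matching upper bounds come from a few convex programs. For $k\ll d$, binary weights and all local minima of the bilevel objective are polynomially worse.

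## 2 Related Work

**Reweighting.** Bilevel optimization of example weights is used for summarization [1, 2] and for learning from noisy sources [3, 4]. Ivanova and Ablin [5] show that warm-started solvers can end at poor, very sparse weights. Random points with optimized weights also appear in Bayesian coresets [6] and in cubature [7], where exactness is decided by a random convex hull. We study the regime in which exactness fails. For equal weights, the divergence at $m=d$ is the double descent peak [12].

**Data selection for least squares.** Hanneke et al. [8] show that the worst-case relative excess of weighted selection is $d$ with $d$ points and zero with $2d$ points. Several intermediate budgets are settled in [9, 10]. For $d+k$ points with $k\le d/2$, the worst case is at least of order $d/k$ [9]. Borodow [11] treats unweighted selection in fixed dimension. These works give the selector its choice of points from an adversarial dataset, whereas our points are random.

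**Random geometry.** The description of weighted least squares solutions in Lemma 1 is essentially classical [13, 14]; see also [9]. Our main tool is Gordon's comparison theorem [20], used together with convex duality as in [19, 21]. We also need that the solution set of a random perceptron shrinks to a point near capacity. For two *typical* solutions, this is part of Gardner's picture [17, 18]. We prove it for *all* solutions, using a sign-flipping count familiar from random linear programming [22].

## 3 Reweighting a Random Coreset

Let $x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $y_i=x_i^\top\theta_0+\sigma\xi_i$ with $\sigma>0$ and $\xi_i\sim\mathcal N(0,1)$. All $x_i$ and $\xi_i$ are independent. The coreset consists of the first $m>d$ of the $n$ points, which has the law of a uniform sample. The bilevel problem is

$$
\inf_{w\in\mathbb R^m_+}\ \sum_{i=1}^n\big(x_i^\top\theta^*(w)-y_i\big)^2
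\quad\text{s.t.}\quad
\theta^*(w)=\arg\min_\theta\sum_{i=1}^m w_i(x_i^\top\theta-y_i)^2 .
$$

We require at least $d$ positive weights, so that the inner minimizer is unique.

Put $\delta=\Sigma^{1/2}(\theta-\theta_0)/\sigma$. As $n\to\infty$, the full loss divided by its minimum is $(1+o(1))(1+\|\delta\|^2)$, uniformly in $\theta$. We take this limit first. After whitening, the coreset has a standard Gaussian design $X\in\mathbb R^{m\times d}$, whose rows we still call $x_i$. The relative excess loss is

$$
G(w)=\|\delta(w)\|^2,\qquad \delta(w)=(X^\top D(w)X)^{-1}X^\top D(w)\xi,\qquad D(w)=\operatorname{diag}(w).
$$

Our object is $\mathcal E_m=\inf_wG(w)$. From now on, limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. We write $K=\ker X^\top$, $\Pi_K$ for the orthogonal projection onto $K$, and $\circ$ for the entrywise product.

### 3.1 Background: Reachable Models

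**Lemma 1.** *Almost surely, the closure of the set of all $\delta(w)$ is*

$$
\mathcal R=\{\delta:\ z\circ(\xi-X\delta)\ge0\ \text{ for some } z\in K\setminus\{0\}\}.
$$

*Proof.* Almost surely, every nonzero $z\in K$ has at least $d+1$ nonzero entries, and every residual vector $r=\xi-X\delta$ has at most $d$ zeros. The set $\mathcal R$ is closed because $z$ can be normalized.

For $\delta=\delta(w)$, the normal equations say that $z=w\circ r\in K$. If $z\ne0$, then $\delta\in\mathcal R$. Otherwise $r$ has $d$ zeros, and we use a suitably oriented linear dependence among those rows and one more.

Conversely, let $z$ certify that $\delta\in\mathcal R$. The rows with $r_i=0$ are linearly independent. An arbitrarily small change of $\delta$ therefore gives $z_ir_i>0$ on the support of $z$. Set $w_i=z_i/r_i$ there and $w_i=0$ elsewhere. The perturbed point solves the normal equations for $w$. ∎

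Thus $\mathcal E_m$ is the squared distance from the origin to $\mathcal R$. For a fixed $z$, finding the best $\delta$ is a convex quadratic program. The nonconvexity lies in the choice of $z$.

### 3.2 Warm-up: Equal Weights, Exact Weights, and Linear Separability

For equal weights on $d+k$ points, $G$ has the law of a ratio $\chi^2_d/\chi^2_{k+1}$ of independent chi-squared variables (Hotelling's distribution). By the Gauss–Markov theorem, weights chosen without seeing the labels cannot lower its conditional mean given $X$.

By Lemma 1, $\mathcal E_m=0$ exactly when the labels $\operatorname{sgn}(\xi_i)$ cannot be strictly separated by a hyperplane through the origin. The theorem of Wendel and Cover [15, 16] states that for a standard Gaussian $A\in\mathbb R^{N\times j}$,

$$
\Pr(\exists u\ne0:\ Au\ge0)=\Pr(\exists u:\ Au>0)=\Pr\big(\mathrm{Bin}(N-1,\tfrac12)<j\big). \tag{1}
$$

Hence $\Pr(\mathcal E_m=0)=\Pr(\mathrm{Bin}(m-1,\frac12)\ge d)$, and exact recovery sets in at $m=2d\pm O(\sqrt d)$.

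### 3.3 Near Interpolation

**Theorem 2.** *Let $1\le k=m-d=o(d)$, and let $R=\|\Pi_K\xi\|^2\sim\chi^2_k$ be the normalized residual sum of squares of the unweighted fit. Then*

$$
\mathcal E_m=(1+o_P(1))\Big(\frac{3\pi}{16}\Big)^{2/3}\Big(\frac dR\Big)^{1/3}.
$$

*The same formula holds for the value of the convex program*

$$
\min\{\|\delta\|^2:\ (\Pi_K\xi)\circ(\xi-X\delta)\ge0\}.
$$

So it is asymptotically optimal to keep the residual signs of the unweighted fit. The proof is in Appendix B.

Informally, the exponent arises as follows. With $\|z\|^2=m$, the residuals obey the budget $\sum_i|z_i||r_i|=z^\top\xi\lesssim\sqrt{kd}$. Reducing the excess to $d/J$ takes residuals on about $J$ points, of total size $\sqrt{Jd}$. The $J$ cheapest points have $|z_i|\approx J/d$. The budget therefore allows $J\approx d^{2/3}k^{1/3}$.

### 3.4 Near Exact Recovery

**Theorem 3.** *Let $\ell=2d-m$ satisfy $\ell/\sqrt d\to\infty$ and $\ell=o(d)$. Then*

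$$
\mathcal E_m=(1+o_P(1))\,\frac{\pi^2}{384}\Big(\frac\ell d\Big)^3 .
$$

A point that the model fits exactly imposes no sign constraint on $z$. Algorithm 1 uses this to destroy separability. It fits points that have little noise relative to their margin under a separator.

> **Algorithm 1: Reweighting near exact recovery**
>
> **Input:** $X$, $\xi$ and constants $c>1$, $M>0$.
>
> 1. Flip the signs of pairs $(x_i,\xi_i)$ so that $\xi\ge0$. Set $\tau=c\pi\ell/(8d)$ and $T=\{i:\xi_i\le M\tau\}$.
> 2. Using only the rows outside $T$, find a unit vector $u_0$ with $x_i^\top u_0\ge0$ for all $i\notin T$.
> 3. Set $F=\{i\in T:\xi_i\le\tau\,x_i^\top u_0\}$. Find a nonzero $z\in K$ that is nonnegative outside $F$.
> 4. Find the shortest $\delta$ with $X\delta\le\xi$ and equality on $F$.
> 5. Convert $(z,\delta)$ to weights as in Lemma 1.

Appendix D proves Theorem 3. It also shows that, for large enough $M=M(c)$, the algorithm succeeds w.h.p. and is within a factor $c^5+o_P(1)$ of optimal. For $\Sigma=I$ and $\|\theta_0\|/\sigma$ bounded away from zero, the theorem remains true with any ridge penalty in the inner problem.

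The two theorems determine the order throughout the range.

**Corollary 4.** *If $m>d$ and $(2d-m)/\sqrt d\to\infty$, then with $\alpha=m/d$, the ratio of $\mathcal E_m$ to $(2-\alpha)^3(\alpha-1)^{-1/3}$ is bounded away from zero and infinity in probability.*

*Proof.* Pass to a subsequence on which $\alpha$ converges. The theorems cover the limits $1$ and $2$. For an interior limit, equal weights give $\mathcal E_m=O_P(1)$. Theorem 3 holds along every admissible sequence, so a diagonal argument gives

$$
\lim_{\eta\downarrow0}\limsup_{d\to\infty}\Pr\big(\mathcal E_{\lceil(2-\eta)d\rceil}<\eta^3/100\big)=0 .
$$

The lower bound follows because $\mathcal E_m$ is nonincreasing in $m$. ∎

### 3.5 Relation to Binary Weights and Local Minima

The algorithm of [1] looks for a local minimum in the weights, and its streaming variant uses binary weights. In our model, neither attains the cube root.

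**Proposition 5.** *Almost surely, if $w$ has more than $d$ positive entries and $\nabla G(w)$ vanishes on them, then $G(w)=0$. If $1\le k=m-d=o(d)$, then w.h.p. every binary $w$ and every local minimizer $w$ satisfies*

$$
G(w)\ge\frac{d}{24\,k\log(em/k)} .
$$

*Proof.* Let $r=\xi-X\delta(w)$ and $v=(X^\top D(w)X)^{-1}\delta(w)$. Then $\partial_iG=2r_ix_i^\top v$. Under the first hypothesis, $w\circ r$ is a nonzero element of $K$, so it has at least $d+1$ nonzero entries. The corresponding rows span $\mathbb R^d$ and are orthogonal to $v$. Hence $v=0$ and $G(w)=0$.

There are at most $(em/k)^k=e^{o(d)}$ admissible binary vectors. For each, $G$ has the law $\chi_d^2/\chi^2_{j+1}$ with $j\le k$. By Chernoff and union bounds, w.h.p. all numerators exceed $d/2$ and all denominators are below $12k\log(em/k)$.

Finally, $\mathcal E_m>0$ w.h.p. A local minimizer then has exactly $d$ positive entries, so it gives the same interpolant as a binary vector. ∎

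Near interpolation, good weights therefore have to be found without converging to a local minimum.

**Computational Cost.** Theorem 2 uses one convex quadratic program. Algorithm 1 uses one convex quadratic program and two linear programs. Both need the minimizer and Hessian of the outer objective, which a selector holding the full data can compute.

**Limitations.** The results are asymptotic and use the Gaussian design. Theorem 2 and Proposition 5 concern the unregularized inner problem. For fixed $\alpha\in(1,2)$ we obtain the order of $\mathcal E_m$, but not its limit.

## 4 Conclusion

We determined how much optimal weights improve a random coreset for Gaussian least squares. They reduce the interpolation peak to its cube root, and the remaining excess vanishes cubically at $m=2d$. At both ends, convex programming solves the nonconvex bilevel problem to leading order.

## Broader Impact

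This work is theoretical. It shows that a large gain over uniform sampling can come entirely from the weights, which supports including a reweighted random sample as a baseline when evaluating data selection.

---

# Supplementary Material

A vector or matrix is called *Gaussian* if its entries are independent standard normals. We write $a_\pm=\max(\pm a,0)$. We repeatedly use that, for a standard normal $a$, both $\mathbb E a_+^3$ and the maximal density of $|a|$ equal $\sqrt{2/\pi}$.

## A Gaussian Comparison

**Lemma 6.** *Let $H\in\mathbb R^{p\times q}$, $g\in\mathbb R^p$ and $h\in\mathbb R^q$ be independent and Gaussian.*

*(a) For closed $\Omega\subset\mathbb R^q\times\mathbb R^p$,*

$$
\Pr(\exists(b,v)\in\Omega:Hb=v)\le2\Pr\big(\exists(b,v)\in\Omega:\big\|\|b\|g-v\big\|\le h^\top b\big).
$$

*(b) For nonempty compact convex $V\subset\mathbb R^p$ and $t>0$,*

$$
\Pr(Hb\notin V\text{ whenever }\|b\|\le t)\le2\Pr\big(\operatorname{dist}(tg,V)\ge t\|h\|\big).
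$$

*(c) For nonempty compact convex $V\subset\mathbb R^q$,*

$$
\Pr(V\cap\ker H=\emptyset)\le2\Pr\big(h^\top b\le\|g\|\|b\|\text{ for all }b\in V\big).
$$

*Proof.* For compact $\Omega$, part (a) is Gordon's min–max theorem [20, 21], which gives

$$
\Pr\Big(\min_\Omega\max_{\|u\|=1}u^\top(Hb-v)\le0\Big)\le2\Pr\Big(\min_\Omega\max_{\|u\|=1}\{\|b\|g^\top u-h^\top b-u^\top v\}\le0\Big).
$$

Closed sets follow by exhaustion.

In (b), separation gives a unit $u$ such that $y=H^\top u$ satisfies $t\|y\|\le\min_Vu^\top v$. Apply (a) to $H^\top$ and the set of all such pairs $(u,y)$, replacing $g$ by $-g$. The inequality $\|h-y\|\le-g^\top u$ implies $t\|h\|\le\min_Vu^\top(v-tg)\le\operatorname{dist}(tg,V)$.

In (c), separation gives a unit $u$ such that $y=H^\top u$ satisfies $y^\top b\le0$ on $V$. Apply (a) to $H^\top$ again. The inequality $\|h-y\|\le\|g\|$ implies $h^\top b\le\|g\|\|b\|$ on $V$. ∎

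We record one consequence for $q=d$. If $\mathcal Y\subset\mathbb R^p$ is closed, $W>0$ and $\Delta/\sqrt d\to\infty$, then

$$
\Pr(\exists\text{ unit }u:Hu\in\mathcal Y,\ h^\top u\ge W)\le2\Pr\big(\operatorname{dist}(g,\mathcal Y)^2\le d-W^2+\Delta\big)+o(1). \tag{2}
$$

To see this, condition on $h$ and apply (a) with a fresh Gaussian vector $h'$. Every unit $u$ with $h^\top u\ge W$ has $h'^\top u\le\|h'\|\sqrt{1-W^2/\|h\|^2}+O_P(1)$. The square of this bound is $d-W^2+O_P(\sqrt d)$.

## B Proof of Theorem 2

**Reduction.** Let the columns of $O\in\mathbb R^{m\times d}$ be an orthonormal basis of $K^\perp$, chosen as a function of $K$. In the polar decomposition $X=Q(X^\top X)^{1/2}$, the factors are independent and $X^\top X$ is orthogonally invariant. Hence

$$
O^\top XX^\top O=(O^\top Q)X^\top X(O^\top Q)^\top
$$

is independent of $K$ and has the law of $HH^\top$, for a Gaussian $H\in\mathbb R^{d\times m}$.

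If $X\delta=\xi-r$ and $v=O^\top(\xi-r)$, then $\|\delta\|^2=v^\top(O^\top XX^\top O)^{-1}v$. Also, $v^\top(HH^\top)^{-1}v=\min\{\|b\|^2:Hb=v\}$. By Lemma 1, we may therefore assume that

$$
\mathcal E_m=\min\{\|b\|^2:\ Hb\in O^\top(\xi-\mathcal C)\},
$$

where $H$ is independent of $(K,\xi)$ and

$$
\mathcal C=\{r:\ \Pi_Kr=\Pi_K\xi,\ \ z\circ r\ge0\text{ for some }z\in K\setminus\{0\}\}.
$$

The convex program corresponds to the subset $\mathcal C_0$ certified by $z=\Pi_K\xi$. This subset is convex, and it is almost surely compact because $\sum_i|z_i||r_i|=\|z\|^2$ on it.

**Parameters.** Condition on $\rho=\sqrt{R/m}$, which is independent of $K$, $O^\top\xi$ and the direction of $\Pi_K\xi$. Since $R/k$ and $k/R$ are bounded in probability, it suffices to treat deterministic sequences $\rho\asymp\sqrt{k/m}$. Fix $c>0$ and put

$$
s=c\Big(\frac{3\pi}{16\rho}\Big)^{1/3},\qquad t=\sqrt{s^2-1},\qquad\mu=\sqrt{\frac{s}{3\pi\rho}},\qquad J=\frac m\mu .
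$$

Then $s^2\asymp\mu\asymp(m/k)^{1/3}\to\infty$ and $J\asymp k\mu^2$. Moreover,

$$
s\mu\rho=\frac{s^2}{3\pi\mu}=\frac{c^{3/2}}4,\qquad s^2(\sqrt m+k)=o(m). \tag{3}
$$

We show that w.h.p. the convex program has value at most $t^2$ if $c>1$, and that $\mathcal E_m>t^2$ if $c<1$. This proves the theorem.

Define $\psi(\zeta,a)=(\operatorname{sgn}(\zeta)a-\mu|\zeta|)_+$ for $\zeta\ne0$, and $\psi(0,a)=|a|$. For independent standard normal arguments, rescaling $\zeta$ by $\mu$ gives

$$
\mathbb E\psi\asymp\frac1\mu,\qquad\mathbb E\psi^2\sim\frac2{3\pi\mu},\qquad\mathbb E|\zeta|\psi\sim\frac1{3\pi\mu^2}. \tag{4}
$$

In each case, a sum of $m$ independent copies has variance $O(1/J)$ times its squared mean.

**Upper bound ($c>1$).** By Lemma 6(b), it suffices to find, w.h.p., some $r\in\mathcal C_0$ with $\|O^\top(\xi-r)-tg\|<t\|h\|$.

Take independent Gaussian $z,a\in\mathbb R^m$ and $Z'\in\mathbb R^{m\times(k-1)}$. We can realize the required joint law as

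$$
K=\operatorname{span}(z,Z'),\qquad\Pi_K\xi=\sqrt m\,\rho\,\frac z{\|z\|},\qquad O^\top\xi-tg=sO^\top a .
$$

It is then enough to have $\|sa-r\|<t\|h\|$.

Set $r_i^0=s\operatorname{sgn}(z_i)\psi(z_i,a_i)$. By (3) and (4), the following hold in probability:

$$
\|r^0\|_1\asymp sJ,\qquad z^\top r^0\sim m\rho,\qquad\|r^0\|^2\sim\tfrac12c^{3/2}m\asymp s^2J,
$$

$$
s\,a^\top r^0=\|r^0\|^2+s\mu\,z^\top r^0\sim\tfrac34c^{3/2}m .
$$

We now adjust $r^0$ to satisfy the linear constraints. Fix a small $\gamma>0$, let $B=\{r:|r_i-r_i^0|\le\gamma|r_i^0|\text{ for all }i\}$, and let $\Pi$ project onto $z^\perp$. For $k>1$, apply Lemma 6(c) to $Z'^\top$ and $\Pi B$, with fresh Gaussian $g'\in\mathbb R^{k-1}$ and $h'\in\mathbb R^m$. The point $r_i=r_i^0+\gamma|r_i^0|\operatorname{sgn}(h_i')$ satisfies

$$
h'^\top\Pi r=\gamma\sum_i|h_i'||r_i^0|+O_P(\|r^0\|)\asymp sJ,
\qquad
\|g'\|\|\Pi r\|=O_P(s\sqrt{kJ})=o_P(sJ).
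$$

So w.h.p. some $r\in B$ has $\Pi r\perp K$. For $k=1$, this is automatic.

For such an $r$, the projection $\Pi_Kr$ is a multiple of $z$. Multiplying $r$ by $\sqrt m\rho\|z\|/z^\top r=1+O(\gamma)$ puts it in $\mathcal C_0$. All terms $z_ir_i^0$ and $a_ir_i^0$ are nonnegative, so the sums above change only by factors $1+O(\gamma)$. Since $s^2-t^2=1$, we obtain

$$
\|sa-r\|^2-t^2\|h\|^2=\big(1-c^{3/2}+O(\gamma)\big)m+o_P(m).
$$

This is negative w.h.p. when $\gamma$ is small enough.

**A uniform estimate.** The lower bound must cover every certificate $z$.

**Lemma 7.** *For independent Gaussian $Z\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{m\times2}$,*

$$
\sup_{\|v\|=\|\omega\|=1}\ \sum_i\psi\big((Zv)_i,(Y\omega)_i\big)^2\le(1+o_P(1))\frac{2J}{3\pi}.
$$

*Proof.* Let $\bar\psi(\zeta,a)=\sup_{|\zeta'-\zeta|\le\mu^{-2}}\psi(\zeta',a)$. Splitting at $|\zeta|=\mu^{-2}$ gives $\mathbb E\bar\psi^2\le\mu^{-2}+2/(3\pi\mu)$.

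We have $\bar\psi\le|a|$, and $\bar\psi$ vanishes unless $|\zeta|\le(1+|a|)/\mu$. Hence $\mathbb E[\bar\psi^4e^{\bar\psi^2/4}]\le C/\mu$, and for $0\le\lambda\le1/4$,

$$
\mathbb Ee^{\lambda\bar\psi^2}\le\exp\big(\lambda\mathbb E\bar\psi^2+C\lambda^2/\mu\big).
$$

Thus for fixed $v,\omega$ and $\gamma>0$, the sum of the $\bar\psi^2$ exceeds $(\frac2{3\pi}+\gamma)J$ with probability at most $e^{-c_\gamma J}$. Nets of mesh $\mu^{-4}$ on the two spheres contain at most $(3\mu^4)^{k+2}=e^{o(J)}$ pairs. So w.h.p. the bound holds at all of them.

Also, $\|Z\|,\|Y\|\le2\sqrt m$ w.h.p. Moving to the nearest net pair then changes $Zv$ and $Y\omega$ by at most $2\sqrt m\mu^{-4}$ in norm. As $\psi$ is 1-Lipschitz in its second argument, the change in $Y\omega$ affects $(\sum_i\psi^2)^{1/2}$ by $o(\sqrt J)$.

At most $4m\mu^{-4}$ coordinates of $Zv$ move by more than $\mu^{-2}$. By Cauchy–Schwarz, they contribute at most $(4m\mu^{-4}\sum_i\|Y_i\|^4)^{1/2}=o_P(J)$, where $Y_i$ are the rows of $Y$. On the other coordinates, $\psi$ is bounded by $\bar\psi$ at the net pair. ∎

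**Lower bound ($c<1$).** By Lemma 6(a), it suffices to show that w.h.p.

$$
\Phi(\tau,r):=\|O^\top(\xi-r)-\tau g\|^2-\tau^2\|h\|^2>0\qquad\text{for all }\tau\in[0,t],\ r\in\mathcal C .
$$

Realize $K=\operatorname{span}Z$ and $[O^\top\xi,\ g]=O^\top Y$, with $Z,Y$ as in Lemma 7. Put $s_\tau=\sqrt{1+\tau^2}\le s$ and $a=Y(1,-\tau)^\top/s_\tau$. By (3), uniformly in $\tau$ and $r$,

$$
\begin{aligned}
\Phi&=\|s_\tau a-r\|^2-\|s_\tau\Pi_Ka-\Pi_K\xi\|^2-\tau^2\|h\|^2\\
&=m-\big(2s_\tau a^\top r-\|r\|^2\big)+o_P(m).
\end{aligned}
$$

Let $z=Zv$ with $\|v\|=1$ certify that $r\in\mathcal C$. Then

$$
0\le z^\top r=z^\top\xi\le\|Z\|\sqrt m\rho=(1+o_P(1))m\rho.
$$

Maximizing over each $r_i$ subject to $z_ir_i\ge0$ gives

$$
\begin{aligned}
2s_\tau a^\top r-\|r\|^2
&=2s_\tau\mu\,z^\top r+\sum_i\big[2s_\tau(a_i-\mu z_i)r_i-r_i^2\big]\\
&\le2s\mu\,z^\top r+s^2\sum_i\psi(z_i,a_i)^2\\
&\le(c^{3/2}+o_P(1))\,m,
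\end{aligned}
$$

by (3) and Lemma 7. Therefore $\Phi\ge(1-c^{3/2}-o_P(1))m$ uniformly, which completes the proof of Theorem 2. ∎

## C The Set of Separators near Capacity

**Lemma 8.** *Let $A\in\mathbb R^{N\times d}$ be Gaussian, with $\sqrt d\ll2d-N\ll d$, and let $\mathcal P=\{u:\|u\|=1,\ Au\ge0\}$. Then $\mathcal P$ is nonempty w.h.p., and $\operatorname{diam}\mathcal P=o_P(1)$. For an independent Gaussian $h$,*

$$
\sup_{u\in\mathcal P}(h^\top u)_+^2\le(1+o_P(1))(d-N/2).
$$

*Proof.* Nonemptiness follows from (1). The last claim follows from (2) with $\mathcal Y=\mathbb R^N_+$, since $\|g_-\|^2=N/2+O_P(\sqrt d)$. It remains to bound the diameter.

*Step 1: a distinguished separator.* Let $A^{(j)}$ consist of the first $j$ columns of $A$. Take the largest $j$ for which $A^{(j)}u\ge0$ has only the zero solution. By (1), $N-d\le j<d$ w.h.p.

For one choice of sign, $\{u:A^{(j+1)}u\ge0,\ u_{j+1}=\pm1\}$ is nonempty. Its recession cone is trivial, so it is a polytope. Minimize $u_j$ over it. By general position, an optimal vertex has a set $S$ of exactly $j$ tight rows. Linear programming duality gives $z\ge0$ with $(A_S^{(j)})^\top z=e_j$. Thus the following event $\mathcal A_S$ occurs:

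- The unit vector $z\in\mathbb R^S$ orthogonal to the first $j-1$ columns of $A_S$ has entries of one sign.
- For the unit vector $u_0$ supported on the first $j+1$ coordinates with $A_Su_0=0$, the entries of $A_{S^c}u_0$ have one sign.

Both vectors are unique up to sign. On $\mathcal A_S$, we orient them so that $z\ge0$ and $Au_0\ge0$.

For fixed $S$, invariance under sign changes of rows gives

$$
\Pr(\mathcal A_S)=2^{1-j}\,2^{1-(N-j)}=4\cdot2^{-N}.
$$

These probabilities sum to at most $4$. It therefore suffices to show that $\sup_{u\in\mathcal P}\|u-u_0\|=o_P(1)$ conditionally on $\mathcal A_S$, for every sequence of sets with $N-d\le|S|<d$. Note that $j\sim d$ and $N-j\sim d$.

Under this conditioning, $A_S$ is obtained from a Gaussian matrix $\tilde A$ by changing signs of rows. Given $A_S$ and $u_0$, the remaining rows act as

$$
A_{S^c}u=(u_0^\top u)|a|+Hu^\perp,
$$

where $a$ and $H$ are independent and Gaussian, and $u^\perp$ is the component of $u$ orthogonal to $u_0$.

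*Step 2: the rows in $S$ leave a set of small width.* Let $\tilde z$ be a randomly oriented unit vector orthogonal to the first $j-1$ columns of $\tilde A$. It is uniform on the sphere, and $\|\tilde A^\top\tilde z\|^2\sim\chi^2_{d-j+1}$. Every $u\in\mathcal P$ satisfies

$$
\sum_i|\tilde z_i||(\tilde Au)_i|=z^\top A_Su\le\|\tilde A^\top\tilde z\|=o_P(\sqrt d).
$$

Fix $\beta>0$. W.h.p., at most $\beta d$ entries of $\tilde z$ have magnitude below $\beta/\sqrt d$, and $\|\tilde A\|\le3\sqrt d$. Hence $\|\tilde Au\|_1\le3\sqrt\beta\,d+o_P(d)$. Since $\beta$ is arbitrary, there is a deterministic $\gamma\to0$ such that, w.h.p.,

$$
\mathcal P\subset U:=\{u:\|u\|=1,\ \|\tilde Au\|_1\le\gamma d\}.
$$

The set $U$ is determined by $A_S$.

For Gaussian $g\in\mathbb R^j$, obtain $\bar g$ by zeroing the entries of magnitude above $\gamma^{-1/2}$. If $\|y\|_1\le\gamma d$, then

$$
\|g-y\|^2\ge\|\bar g\|^2-2\sqrt\gamma\,d=(1-o_P(1))d.
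$$

By (2), $\sup_{u\in U}(h^\top u)_+=o_P(\sqrt d)$.

*Step 3: the other rows exclude distant points.* Fix $\varepsilon>0$, condition on $A_S,u_0,a$, and apply Lemma 6(a) to $H$. The probability that some $u\in U$ at angle $\phi\in[\varepsilon,\pi]$ from $u_0$ has $A_{S^c}u\ge0$ is at most twice the probability that some such $u$ has

$$
\big\|(|a|\cos\phi+g\sin\phi)_-\big\|\le h^\top u^\perp .
$$

The right side is at most $o_P(\sqrt d)$ by Step 2. The square of the left side, divided by $N-j$, converges in probability, uniformly in $\phi$, to $\mathbb E(|a_1|\cos\phi+g_1\sin\phi)_-^2$. This function is continuous and positive on $[\varepsilon,\pi]$. So the probability tends to zero. ∎

## D Proof of Theorem 3

Flip signs so that $\xi\ge0$. This leaves $\delta(w)$ unchanged, and $X$ remains Gaussian and independent of $\xi$. Put

$$
\eta=\frac\ell d,\qquad\tau_0=\frac{\pi\eta}8,\qquad E_*=\frac{\tau_0^2\eta}6=\frac{\pi^2\eta^3}{384}.
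$$

For every constant $C$, uniformly over $v\in\mathbb R^m$,

$$
\|v\|_1\le C\sqrt\ell\,\|v\|\quad\Longrightarrow\quad\|X^\top v\|=(1+o_P(1))\sqrt d\,\|v\|. \tag{5}
$$

Indeed, let $V$ be the set of such unit vectors. The matrix deviation inequality [23, Theorem 9.1.1] bounds $\mathbb E\sup_V\big|\|X^\top v\|-\sqrt d\big|$ by an absolute constant times

$$
\mathbb E\sup_V|h^\top v|\le C\sqrt\ell\,\eta^{-1/4}+\mathbb E\big\|(|h|-\eta^{-1/4})_+\big\|=o(\sqrt d).
$$

**Lower bound.** Fix $0<c<c'<1$. Suppose that $\delta\in\mathcal R$ has $\|\delta\|^2\le cE_*$ and a unit certificate $z$. On $F=\{i:z_i<0\}$ we have $\xi_i\le x_i^\top\delta$. W.h.p. $\|X\|\le3\sqrt d$ and $O(\ell)$ entries of $\xi$ are below $\eta$. On this event, $\|\xi_F\|^2=O(d\eta^3)$ and

$$
|F|\le\#\{i:\xi_i\le\eta\}+\|\xi_F\|^2/\eta^2=O(\ell).
$$

We can therefore apply (5) to $\xi_F$, padded with zeros. Since $\|\xi_F\|^2\le\xi_F^\top X\delta$, w.h.p. every such $z$ belongs to the closed set

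$$
\mathcal Z=\Big\{z:\ \|z\|=1,\ \sum_{i:z_i<0}\xi_i^2\le c'\tau_0^2\ell/6\Big\}.
$$

This set is independent of $X$. By Lemma 6(a),

$$
\Pr(K\cap\mathcal Z\ne\emptyset)\le2\Pr\big(\|g\|\le\max_{\mathcal Z}h^\top z\big),\qquad g\in\mathbb R^d,\ h\in\mathbb R^m.
$$

For $z\in\mathcal Z$, Cauchy–Schwarz gives

$$
(h^\top z)_+^2\le\|h_+\|^2+\sum_{i:z_i<0}(h_i)_-^2
\le\|h_+\|^2+\frac{c'\ell}6+\sum_i\Big((h_i)_-^2-\frac{\xi_i^2}{\tau_0^2}\Big)_+ .
$$

Integrating first over $\xi_i$ shows that the last sum has mean at most $4m\tau_0/(3\pi)\le\ell/3$. Also, $\mathbb E\|h_+\|^2=d-\ell/2$. The right side is thus at most $d-(1-c')\ell/6+O_P(\sqrt d)$, which is below $\|g\|^2$ w.h.p. Hence $\mathcal E_m>cE_*$ w.h.p.

**Upper bound.** Fix $c>1$. Choose $M$ so large that, for a standard normal $a$,

$$
c_1:=c\,\frac{\mathbb E[a_+^2\min(a_+,M)]}{\mathbb Ea_+^3}>1,
$$

and run Algorithm 1, where $\tau=c\tau_0$.

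W.h.p. $|T|\asymp\ell$. Given $\xi$, Lemma 8 applies to the $N=m-|T|$ rows outside $T$. Let $\mathcal P$ be their set of unit separators, so that $u_0\in\mathcal P$. Given $\xi$ and these rows, the margins $a_i=x_i^\top u_0$, $i\in T$, are independent standard normals. Integration over $\xi_i$ and Chebyshev's inequality give

$$
\|a_F\|^2=(c_1+o_P(1))\frac\ell2,
\qquad
\|\xi_F\|^2\le(1+o_P(1))\frac{2m\tau^3}{3\pi}=(c^3+o_P(1))\,dE_* . \tag{6}
$$

*The certificate $z$ exists.* If it does not, Motzkin's theorem of the alternative gives a unit $u$ with $x_i^\top u=0$ on $F$ and $x_i^\top u>0$ elsewhere. Then $u\in\mathcal P$ and $X_Tu\in\mathcal Y$, where $\mathcal Y=\{y\in\mathbb R^T_+:y_F=0\}$.

Write $u=\beta u_0+b$ with $b\perp u_0$. Given $\xi$, $a$ and the rows outside $T$, the restriction of $X_T$ to $u_0^\perp$ is Gaussian. By Lemma 6(a), it suffices to show that w.h.p. no $u\in\mathcal P$ satisfies

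$$
\operatorname{dist}(\beta a+\|b\|g,\mathcal Y)\le h^\top b. \tag{7}
$$

Both $|1-\beta|$ and $\|b\|$ are at most $\operatorname{diam}\mathcal P=o_P(1)$, and $\|a\|,\|g\|=O_P(\sqrt\ell)$. So, uniformly in $u$, the square of the left side of (7) is

$$
\|a_-\|^2+\|a_F\|^2+o_P(\ell)=\frac{|T|+c_1\ell}2+o_P(\ell).
$$

By Lemma 8 and $h^\top b=h^\top u+O_P(1)$, the squared positive part of the right side is at most

$$
d-\frac N2+o_P(\ell)=\frac{|T|+\ell}2+o_P(\ell).
$$

Since $c_1>1$, this rules out (7).

*The model $\delta$ is short.* Let $t=c\|\xi_F\|/\sqrt d$. Suppose that no $\delta$ with $\|\delta\|\le t$ is feasible in Step 4. Separation then gives $v\in\mathbb R^m$, nonpositive outside $F$, such that

$$
t\|X^\top v\|<v^\top\xi\le\|v\|\|\xi_F\|-M\tau\|v_{T^c}\|_1 .
$$

The right side is positive, so by (6),

$$
\|v\|_1\le\Big(\sqrt{|T|}+\frac{\|\xi_F\|}{M\tau}\Big)\|v\|=O(\sqrt\ell)\,\|v\|.
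$$

Now (5) gives $t\|X^\top v\|=(c+o_P(1))\|v\|\|\xi_F\|$, a contradiction w.h.p.

The resulting pair satisfies $z\circ(\xi-X\delta)\ge0$. By Lemma 1 and (6),

$$
\mathcal E_m\le\|\delta\|^2\le(c^5+o_P(1))E_*.
$$

Letting $c\downarrow1$ completes the proof. ∎

**Ridge penalties.** Let $\Sigma=I$, let $\|\theta_0\|/\sigma$ be bounded away from zero, and add $\lambda\|\theta\|^2$ with $\lambda>0$ to the inner objective. All $w\ge0$ may now be allowed. Scaling the weights to infinity recovers the upper bound.

For the lower bound, suppose that $\|\delta\|^2\le cE_*$ with $c<1$. The vector $z=w\circ(\xi-X\delta)$ satisfies $X^\top z=\lambda(\theta_0/\sigma+\delta)\ne0$. After normalization, $z\in\mathcal Z$ as before.

Rotate so that $\theta_0$ points along the first axis, and write $X=[g',X']$. Then $\|X'^\top z\|\le\kappa\,g'^\top z$ for a deterministic $\kappa=O(\eta^{3/2})$. Applying Lemma 6(a) to $X'^\top$ leads to the event $\|g\|\le\max_{\mathcal Z}(h+\kappa g')^\top z$, with $g\in\mathbb R^{d-1}$. The entries of $h+\kappa g'$ are independent centered normals of variance $1+O(\eta^3)$. The earlier estimate therefore changes by $O(d\eta^3+1)=o(\ell)$, and the lower bound follows. ∎
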